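# Support Recurrence Governs the Convergence of Sparsified Over-the-Air Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Yuan and Zhang observed that the support of sparsified gradients changes slowly during federated edge learning (FEEL), and used this to improve the receiver. We ask what the same observation implies for the learning process. Top-$k$ sparsification with error accumulation in dimension $N$ has a worst-case slowdown of order $N/k$. We replace this factor by the recurrence time $W$ of the support, the number of rounds within which a fixed fraction of a device's transmissions are repeats. For smooth convex losses and any number of devices, the slowdown is of order $W$. For non-convex losses it is of order $\sqrt{WN/k}$. Both orders are tight, and neither exceeds the known one. In terms of the aggregated support, the dimension drops out of the convex rate when at most $rk$ coordinates enter per round with $r<1$, and this fails at $r=1$. When the supports never change, the critical learning rate for $L$-smooth convex losses is exactly $1/L$, half that of uncompressed training.

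## I. Introduction

In over-the-air FEEL, edge devices transmit their updates simultaneously and a parameter server (PS) receives the sum. To fit a model of dimension $N$ into a narrow band, Amiri and Gündüz [2] let each device send a random projection of its $k$ largest entries. The other entries are accumulated for later rounds, following the error-feedback idea of [3]. Fan, Yuan and Zhang [1] found empirically that the support of the aggregate varies slowly. They modelled it by Markov chains and built the temporal-structure-assisted gradient aggregation (TSA-GA) receiver on this model. Persistent supports are also used to save communication in [15], [16].

In the convergence bound of [1], temporal structure affects only the reconstruction error. Sparsification is handled by the fact that the top $k$ entries carry at least a fraction $k/N$ of the energy. The same fact underlies the general theory of error feedback [4]–[7], which gives learning rates of order $k/(NL)$ and a slowdown of order $N/k$. Berg Thomsen, Taylor and Dieuleveut [8], [9] gave tight analyses of this contraction model, and their optimal learning rate has the same order.

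Several works use more information. The analyses in [10], [11] make assumptions on the values being sparsified, but their bounds still grow with $N/k$. Those in [13], [14] concern a different sparsifier or a different recursion. The closest result is due to Richtárik, Gasanov and Burlachenko [12]. For the EF21 variant, they replace $N$ by the number of coordinates on which a local loss depends. This requires all other partial derivatives to vanish identically.

In this paper, we show that the temporal pattern of the transmitted *indices* is enough to control convergence. The gradients may be dense, and the sparsifier may capture only a fraction $O(k/N)$ of the energy in each round. If the indices recur within $W$ rounds, convex training tolerates a learning rate of order $1/(WL)$. To our knowledge, no earlier analysis derives a convergence rate from such a condition. The accumulated error can be very large under it, so the convex proofs do not rely on the error being small. They use the fact that the model moves by averages of sparse vectors, each of which meets only $k$ entries of the error.

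We also treat non-convex losses, prove matching lower bounds, and give a rule that finds the learning rate without knowing $W$.

Section II gives the system model and Section III defines recurrence. Sections IV and V state the upper and lower bounds. Section VI treats learning-rate selection, and Section VII concludes.

## II. System Model

### A. Learning Task

There are $M$ devices with local losses $\mathcal L_m:\mathbb R^N\to\mathbb R$ and weights $\pi_m>0$ summing to one. The global loss is $\mathcal L=\sum_m\pi_m\mathcal L_m$. As in the convergence analysis of [1], each device takes one full local gradient step per round, with a constant learning rate $\eta>0$.

### B. Sparsification and Aggregation

Let $\mathrm{sp}_k$ keep the $k$ entries of largest magnitude, with ties going to the lower index. Starting from $\Delta_{m,1}=0$, device $m$ computes

$$
g_{m,t}=\eta\nabla\mathcal L_m(\theta_t),\qquad x_{m,t}=\mathrm{sp}_k(g_{m,t}+\Delta_{m,t}),\qquad \Delta_{m,t+1}=g_{m,t}+\Delta_{m,t}-x_{m,t}. \tag{1}
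$$

Dropping the index $m$ denotes the weighted average, so that $x_t=\sum_m\pi_mx_{m,t}$. The PS updates

$$
\theta_{t+1}=\theta_t-x_t-d_t, \tag{2}
$$

where $d_t$ is its reconstruction error. Unless stated otherwise $d_t=0$, which is the error-free benchmark of [1].

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_{(k)}=\|\mathrm{sp}_k(v)\|$. The dual of $\|\cdot\|_{(k)}$ is the $k$-support norm $\|\cdot\|_*$ [18]. We have

$$
\sqrt{k/N}\,\|v\|\le\|v\|_{(k)}\le\|v\|\le\|v\|_*\le\sqrt{N/k}\,\|v\|, \tag{3}
$$

and $\|v\|_*=\|v\|$ when $v$ is $k$-sparse.

## III. Recurrence Model of the Support

### A. Recurrent Supports

Let $S_{m,t}$ be the support of $x_{m,t}$. We count the distinct indices used in a time window, as in Denning's working-set model of memory access [17].

**Definition 1.** Let $W\ge1$ be an integer and $0\le q<1$. A run is *$(W,q)$-recurrent through round $n$* if, for all $m$ and all $2\le s\le n$,

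$$
\Big|\Big(\bigcup_{t=s}^{\min(s+W-1,\,n)}S_{m,t}\Big)\setminus S_{m,s-1}\Big|\le qkW .
$$

Its *recurrence factor* is

$$
\Gamma=\frac{W}{(1-\sqrt q)^2}.
$$

A run that is $(1,0)$-recurrent through all rounds is called *frozen*.

For $W=1$, the condition says that each device uses at most $qk$ new indices per round. At the other extreme, every run is $(\lceil4N/k\rceil,1/4)$-recurrent. Hence $\Gamma\le20N/k$ is always available.

The observation in [1] concerns the aggregate, whose support is $\bigcup_mS_{m,t}$ barring exact cancellation. It implies recurrence as follows.

**Proposition 1.** *Suppose that sets $U_t\supseteq\bigcup_mS_{m,t}$ satisfy $|U_t|\le\nu k$ and $|U_t\setminus U_{t-1}|\le rk$, where $\nu\ge1$ and $r<1$. Then the run is recurrent with $\Gamma\le48\nu/(1-r)^3$.*

*Proof.* A window of $W$ rounds uses at most $\nu k+rkW$ indices. Take $W=\lceil2\nu/(1-r)\rceil\le3\nu/(1-r)$ and $q=(1+r)/2$. Then $1-\sqrt q\ge(1-r)/4$. ∎

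In the stationary Markov model of [1], with sparsity $\lambda$ and exit probability $p_{01}$, the mean counts correspond to $\nu=\lambda N/k$ and $r=p_{01}\nu$. The union of the supports always has $\nu\le M$. The values $M=25$ and $p_{01}=0.005$ used there thus correspond to $r\le1/8$.

### B. Problem Formulation

Two examples with a constant input $g_{m,t}$ show what recurrence measures.

*Example 1.* Let $N=Jk$, and let all entries of the input be equal. The device cycles through $J$ blocks, so recurrence requires $W\ge N/k$. A slowly varying gradient therefore need not give a slowly varying support.

*Example 2.* Let $k$ be even and $N=(J+1)k/2$. Let $k/2$ entries equal $J+1$ and the rest equal $1$. The large entries are always sent and the others are sent in turn, so the run is $(1,1/2)$-recurrent. Yet from round $J$ on, the fraction of energy captured by $\mathrm{sp}_k$ is

$$
\frac{(J+1)^2+J^2}{\sum_{j\le J+1}j^2}\le\frac{3k}{N}.
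$$

Recurrence is thus invisible to a contraction analysis, even one that uses the contraction factors actually attained.

Our problem is to find the convergence rate that recurrence alone guarantees.

## IV. Convergence Analysis

### A. Convex Losses

**Assumption 1.** Each $\mathcal L_m$ is convex with $L$-Lipschitz gradient, and $\mathcal L$ has a minimizer $\theta^*$.

Write

$$
f_t=\mathcal L(\theta_t)-\mathcal L(\theta^*),\qquad R=\|\theta_1-\theta^*\|,\qquad \zeta^2=\sum_m\pi_m\|\nabla\mathcal L_m(\theta^*)\|^2 .
$$

Unlike [1], we do not assume bounded gradients.

**Theorem 1.** *Under Assumption 1, let the run be $(W,q)$-recurrent through round $2T$, and let $\eta L\Gamma\le1/16$. Then*

$$
\frac1T\sum_{t=1}^Tf_t\le\frac{R^2}{\eta T}\Big(1+\frac{6N}{kT}\Big)+32\,\eta\Gamma\zeta^2. \tag{4}
$$

*If $\mathcal L$ is $c$-strongly convex, arbitrary reconstruction errors are allowed. The left side of (4) is then at most three times the right side, plus*

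$$
\frac{8}{\eta T}\sum_{t=1}^{2T}\Big(10\|d_t\|_*^2+\frac{\|d_t\|^2}{\eta c}\Big).
$$

*Proof.* The proof is in Appendix B. ∎

For $\eta=1/(16L\Gamma)$ and $T\ge N/k$, the first term of (4) is $O(\Gamma LR^2/T)$. The corresponding term in [7] is $O((N/k)LR^2/T)$. Our heterogeneity term is free of $N$ but linear in $\eta$. It is of smaller order than the term $\eta^2L(N/k)^2\zeta^2$ of [7] when $\eta L\gg\Gamma k^2/N^2$.

If recurrence holds in all rounds, the dimension disappears altogether.

**Theorem 2.** *Under Assumption 1 with $\zeta=0$, let the run be $(W,q)$-recurrent through all rounds. Put $\alpha=\eta L\Gamma$.*

*(a) If $\alpha<1/3$, then $\sum_{t\ge1}f_t\le\dfrac{R^2}{2\eta(1-\alpha)}$.*

*(b) If $(W,q)=(1,0)$, the same bound holds for all $\alpha<1$.*

*(c) If $M=W=1$ and $\alpha<2$, then $\sum_{t\ge1}f_t\le\dfrac{R^2}{\eta(2-\alpha)}$.*

*(d) If $\mathcal L$ is $c$-strongly convex and $\alpha\le1/16$, then $\sum_{t\ge1}(1+\eta c/2)^{t-1}f_t\le R^2/\eta$.*

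*Proof.* The proof is in Appendix C. ∎

Up to constants, these are the bounds for uncompressed gradient descent with the same learning rate.

Part (a) also gives a statement about every run with $\zeta=0$. Fix any $W<1/(12\eta L)$. Then either $\sum_tf_t\le3R^2/(4\eta)$, or some device uses more than $kW/4$ new indices in some window of $W$ rounds. Sparsification can spoil convex training only through rapid turnover of the support.

### B. Non-Convex Losses

**Assumption 2.** $\mathcal L$ has $L$-Lipschitz gradient and $F=\mathcal L(\theta_1)-\inf\mathcal L<\infty$. For some $\zeta_0\ge0$ and $Z\ge1$,

$$
\sum_m\pi_m\|\nabla\mathcal L_m(\theta)\|^2\le\zeta_0^2+Z^2\|\nabla\mathcal L(\theta)\|^2\quad\text{for all }\theta .
$$

**Theorem 3.** *Under Assumption 2, let the run be $(W,q)$-recurrent through round $T$. Put $\Lambda=\sqrt{\Gamma N/k}$ and let $\eta\le1/(2LZ\Lambda)$. Then*

$$
\frac1T\sum_{t=1}^T\|\nabla\mathcal L(\theta_t)\|^2\le\frac{4F}{\eta T}+4\eta^2L^2\Lambda^2\zeta_0^2 .
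$$

*Proof.* The proof is in Appendix D. ∎

Up to constants, this is the full-gradient bound of [7] with $N/k$ replaced by $\Lambda$.

## V. Tightness of the Bounds

Call a run *$J$-confined* if all its supports lie in one set of $Jk$ coordinates. Such a run is $(4J,1/4)$-recurrent, with $\Gamma=16J$. No choice of constant learning rate improves the orders $\Gamma$ and $\sqrt{\Gamma N/k}$.

**Theorem 4.** *Let $M=1$ and $Jk\le N$. In each case below there are a loss and an initial point with the stated property.*

*(a) If $\eta\ge2/(JL)$: Assumption 1 holds, the run is $J$-confined, and both $f_t$ and $\|\nabla\mathcal L(\theta_t)\|$ stay bounded away from zero.*

*(b) If $\eta\le2/(JL)$ and $T\ge J$: Assumption 1 holds, the run is frozen, and $f_t\ge JLR^2/(32T)>0$ for all $t\le T$.*

*(c) If $\eta\le2/(JL)$, $N\ge3Jk$ and $T\ge\sqrt{JN/k}$: Assumption 2 holds with $\zeta_0=0$ and $Z=1$, the run is $J$-confined through round $T$, and*

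$$
\|\nabla\mathcal L(\theta_t)\|^2\ge\frac{LF}{80T}\sqrt{\frac{JN}{k}}>0\quad\text{for all }t\le T .
$$

*Proof.* The constructions are in Appendix E. ∎

The thresholds in Proposition 1 and Theorem 2(b) are exact.

**Theorem 5.** *In each case below there is an instance satisfying Assumption 1 with $\zeta=0$.*

*(a) Let $\nu\ge2$ be an integer, $J=\lfloor N/k\rfloor-\nu+1\ge2$ and $\eta\ge4/(JL)$. The aggregate has exactly $\nu k$ nonzero entries in every round, exactly $k$ of them are new in every round after the first, and $f_t$ stays bounded away from zero.*

*(b) Let $\eta>1/L$, with $M$ sufficiently large and $N=Mk$. The loss $\mathcal L$ is a strongly convex quadratic, the run is frozen, and $f_t$ grows exponentially.*

*Proof.* The constructions are in Appendix F. ∎

In (a) the fraction of the support replaced per round is $1/\nu$, which can be arbitrarily small. So a small $p_{01}$ is not sufficient. The relevant comparison is between $p_{01}\lambda N$ and $k$.

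By Theorems 2(b) and 5(b), the critical learning rate for frozen supports and arbitrarily many devices is $1/L$. This is the rate used in Theorem 3 of [1], where the bounded-gradient assumption rules out divergence.

## VI. Real-Time Learning-Rate Selection

Recurrence is a property of the run and may depend on $\eta$. However, each device can check it from its own indices and report a violation with one bit. Let Assumption 1 hold with $\zeta=0$, and fix a target accuracy $\epsilon\le LR^2$. Any known upper bound may be used for $R$.

**Algorithm 1.** For $W=1,2,4,\dots$:

1. Set $\eta=1/(64LW)$, $\tau=R^2/(\eta\epsilon)$ and $T=\lceil2\tau+\sqrt{12\tau N/k}\,\rceil$.
2. Run (1)–(2) from $\theta_1$, with zero accumulated errors, for $2T$ rounds.
3. If a device reports that $(W,1/4)$-recurrence is violated, move to the next $W$. Otherwise return $\frac1T\sum_{t\le T}\theta_t$.

**Corollary 1.** *Algorithm 1 stops at some $W<8N/k$. It returns a model with excess loss at most $\epsilon$ after a total of $O(WLR^2/\epsilon+N/k)$ rounds.*

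*Proof.* No violation is possible once $W\ge4N/k$. In the last stage $\Gamma=4W$, so (4) and convexity bound the excess loss by $\epsilon\,(\tau/T+6\tau N/(kT^2))\le\epsilon$. The stage lengths grow geometrically, so their sum is $O(\tau+\sqrt{\tau N/k})=O(\tau+N/k)$. ∎

The known bound is $O((N/k)LR^2/\epsilon)$. Corollary 1 is never of larger order. When the supports recur quickly, $N/k$ becomes an additive term.

## VII. Conclusion

The temporal structure that TSA-GA uses for decoding also controls the cost of sparsification. A recurrence time $W$ gives a worst-case slowdown of order $W$ for convex losses and $\sqrt{WN/k}$ for non-convex ones.

We have not derived recurrence from properties of the data, and we report no experiments. The constants are not optimized, so the gain matters when $N/k$ is large. Stochastic gradients and multiple local steps are not covered. The best threshold in Theorem 2(a) lies between $1/3$ and $1$, and its value is open.

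## Appendix A: Preliminary Lemmas

Define

$$
p_t=g_t+\Delta_t=x_t+\Delta_{t+1},\qquad a_t^2=\sum_m\pi_m\|x_{m,t}\|^2,\qquad b_t^2=\sum_m\pi_m\|g_{m,t}\|^2,
$$

and $E_n=\sum_{t\le n}a_t^2$. For each device,

$$
\|x_{m,t}\|_*=\|g_{m,t}+\Delta_{m,t}\|_{(k)}=\|x_{m,t}\|\ge\|\Delta_{m,t+1}\|_{(k)}.
$$

Averaging over the devices gives

$$
\|x_t\|_*\le a_t,\qquad\|p_t\|_{(k)}\le a_t,\qquad\|\Delta_{t+1}\|_{(k)}\le a_t. \tag{5}
$$

Under Assumption 1, put $z_t=\theta_t-\theta^*$, $y_t=\langle z_t,g_t\rangle$ and $Y_n=\sum_{t\le n}y_t$. Convexity gives $y_t\ge\eta f_t\ge0$, and $c$-strong convexity gives $y_t\ge\eta c\|z_t\|^2$. Each local loss satisfies the co-coercivity inequality

$$
\|\nabla\mathcal L_m(\theta_t)-\nabla\mathcal L_m(\theta^*)\|^2\le L\langle\nabla\mathcal L_m(\theta_t)-\nabla\mathcal L_m(\theta^*),z_t\rangle .
$$

Averaging it yields

$$
b_t^2\le2\eta Ly_t+2\eta^2\zeta^2,\qquad\text{and}\qquad b_t^2\le\eta Ly_t\ \text{ if }\zeta=0. \tag{6}
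$$

**Lemma 1.** *Let the run be $(W,q)$-recurrent through round $n$. Let $0<w_t\le w_{t+1}\le\rho w_t$ for all $t$, where $\rho^{-W/2}>\sqrt q$. Then, for arbitrary inputs $g_{m,t}$,*

$$
\sum_{t\le n}w_ta_t^2\le\frac{W}{(\rho^{-W/2}-\sqrt q)^2}\sum_{t\le n}w_tb_t^2 .
$$

*In particular, $E_n\le\Gamma\sum_{t\le n}b_t^2$.*

*Proof.* It suffices to treat one device, so we omit $m$. For $t\le0$ set $x_t=\Delta_t=0$ and $w_t=w_1$. For $2-W\le s\le n$, let $I_s=[s,s+W-1]\cap[1,n]$.

Consider an entry transmitted at coordinate $i$ during $I_s$. It is the sum of two parts:

- the inputs at $i$ received within $I_s$ since the previous transmission of $i$;
- the entry $\Delta_{s,i}$, if this is the first transmission of $i$ in $I_s$.

Each first part has at most $W$ terms, and no input is used twice. Their squares therefore sum to at most $W\sum_{t\in I_s}\|g_t\|^2$.

The vector $\Delta_s$ is zero for $s\le1$. Otherwise it vanishes on $S_{s-1}$, and its entries have squares at most $\|x_{s-1}\|^2/k$. By recurrence, at most $qkW$ second parts are nonzero. The triangle inequality gives

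$$
\Big(\sum_{t\in I_s}\|x_t\|^2\Big)^{1/2}\le\sqrt{qW}\,\|x_{s-1}\|+\Big(W\sum_{t\in I_s}\|g_t\|^2\Big)^{1/2}.
$$

Multiply by $\sqrt{w_{s-1}}$ and apply Minkowski's inequality over $s$. Each $t\in[1,n]$ lies in exactly $W$ windows, and for these $\rho^{-W}w_t\le w_{s-1}\le w_t$. With $X=\sum_{t=1}^nw_t\|x_t\|^2$ and $G=\sum_{t=1}^nw_t\|g_t\|^2$, we obtain

$$
\sqrt{W\rho^{-W}X}\le\sqrt{qWX}+W\sqrt G .
$$

Rearranging proves the lemma. ∎

The next potential is the squared distance from $\theta^*$ to the virtual iterate $\theta_t-\Delta_t$ of [4], minus $\|\Delta_t\|^2$.

**Lemma 2.** *Let $V_t=\|z_t\|^2-2\langle z_t,\Delta_t\rangle$. Then $V_1=R^2$,*

$$
V_{t+1}=V_t-2y_t-2\langle z_t,d_t\rangle+2\langle x_t+d_t,p_t\rangle+\|d_t\|^2-\|x_t\|^2, \tag{7}
$$

*and*

$$
-V_{t+1}\le(N/k)\,a_t^2. \tag{8}
$$

*Proof.* For (7), substitute $z_{t+1}=z_t-x_t-d_t$ and $\Delta_{t+1}=p_t-x_t$, and expand. For (8), note that $-V_{t+1}\le\|\Delta_{t+1}\|^2$, and use (3) and (5). ∎

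**Lemma 3.** *Let $X,\xi$ be vectors in an inner-product space, let $G,G'>0$, and put $u=X/G$. Then*

$$
\frac{\|X-\xi\|^2}{G'}-\frac{\|X\|^2}{G}\ge\|u\|^2(G-G')-2\langle u,\xi\rangle .
$$

*Proof.* The left side minus the right side equals $\|X-\xi-G'u\|^2/G'$. ∎

## Appendix B: Proof of Theorem 1

Put $\hat a_t=a_t+\|d_t\|_*$. Fix any $B_0>NR^2/(kT)$, and define

$$
A_n=\|z_1\|_*+\sum_{t\le n}\hat a_t,\qquad B_n=B_0+\sum_{t\le n}\hat a_t^2 .
$$

By (5), $\|z_{n+1}\|_*\le A_n$. Hence $-V_{n+1}\le2\langle z_{n+1},\Delta_{n+1}\rangle\le2\hat a_nA_n$. Also by (5), $2\langle x_t+d_t,p_t\rangle+\|d_t\|^2\le2\hat a_t^2$. Summing (7) gives

$$
2Y_n\le R^2+2\sum_{t\le n}\hat a_t^2+2\hat a_nA_n+2\sum_{t\le n}\|z_t\|\|d_t\|. \tag{9}
$$

We now choose a round at which $\hat a_nA_n$ is small. Let $Q_n=A_n^2/B_n$ and $v_n=\hat a_nA_n/B_n$. By Cauchy–Schwarz and (3),

$$
Q_T\le\|z_1\|_*^2/B_0+T\le2T .
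$$

Lemma 3 gives $Q_{n-1}-Q_n\ge v_n^2-2v_n$. If $v_n>3$ for all $T<n\le2T$, then $Q_T>3T$, a contradiction. So some $n\in(T,2T]$ has $v_n\le3$. For this $n$, (9) becomes

$$
2Y_n\le R^2+6B_0+8\sum_{t\le n}\hat a_t^2+2\sum_{t\le n}\|z_t\|\|d_t\|. \tag{10}
$$

Lemma 1 and (6) give

$$
E_n\le Y_n/8+4T\Gamma\eta^2\zeta^2. \tag{11}
$$

If $d_t\equiv0$, then (10) and (11) yield $Y_n\le R^2+6B_0+32T\Gamma\eta^2\zeta^2$. Since $\eta\sum_{t\le T}f_t\le Y_n$, letting $B_0\downarrow NR^2/(kT)$ proves (4).

With reconstruction errors, use

$$
8\hat a_t^2\le10a_t^2+40\|d_t\|_*^2,\qquad 2\|z_t\|\|d_t\|\le\frac{y_t}{4}+\frac{4\|d_t\|^2}{\eta c}.
$$

Then (10) and (11) give

$$
\frac{Y_n}{2}\le R^2+6B_0+40T\Gamma\eta^2\zeta^2+\sum_{t\le2T}\Big(40\|d_t\|_*^2+\frac{4\|d_t\|^2}{\eta c}\Big),
$$

which implies the second claim.

## Appendix C: Proof of Theorem 2

By Lemma 1 and (6), $E_n\le\alpha Y_n$ for all $n$. By (5), $\langle x_t,p_t\rangle\le a_t^2$. Since

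$$
V_{n+1}=\|z_{n+1}+x_n\|^2-\|x_n\|^2-2\langle z_{n+1},p_n\rangle,
$$

summing (7) gives

$$
H_n:=\sum_{t\le n}\big(y_t-\langle x_t,p_t\rangle\big)-\frac{R^2}{2}\le\langle z_{n+1},p_n\rangle. \tag{12}
$$

*Part (a).* Let $\gamma=1/\alpha-1>2$, $G_n=\gamma E_n-R^2/2$ and $A_n=\|z_1\|_*+\sum_{t\le n}a_t$. Then $G_n\le H_n\le a_nA_n$.

Suppose that $G_{n_0}>0$. For $n>n_0$ we have $v_n:=a_nA_n/G_n\ge1$, so Lemma 3 gives

$$
\frac{A_{n-1}^2}{G_{n-1}}-\frac{A_n^2}{G_n}\ge\gamma v_n^2-2v_n\ge\gamma-2 .
$$

A nonnegative sequence cannot decrease by a fixed amount forever. Hence $G_n\le0$ for all $n$, and $a_n\to0$. By (7) and (8),

$$
2Y_n\le R^2+2\alpha Y_n+(N/k)a_n^2 .
$$

Letting $n\to\infty$ proves (a).

*Part (b).* Here $S_{m,t}\subseteq S_{m,t-1}\subseteq S_{m,1}$, and $\Delta_{m,t}$ vanishes on $S_{m,t}$. Therefore $a_t^2\le b_t^2\le\alpha y_t$ in every round.

Consider tuples $(v_0,\dots,v_M)$ of vectors in $\mathbb R^N$, with squared norm $\|v_0\|^2+\sum_m\pi_m\|v_m\|^2$. Choose $\sigma>0$ with $1+\sigma^2N/k=1/\alpha$, and define

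$$
\xi_t=(0,x_{1,t},\dots,x_{M,t}),\qquad\psi_t=(\sigma p_t,\ p_t|_{S_{1,1}},\dots,p_t|_{S_{M,1}}),
$$

$$
X_n=(-z_1/\sigma,0,\dots,0)+\sum_{t\le n}\xi_t ,
$$

where $p|_S$ is $p$ with its entries outside $S$ set to zero. By (3), (5) and (12),

$$
\|\xi_t\|^2\le\alpha y_t,\qquad\|\psi_t\|^2\le a_t^2/\alpha\le y_t,
$$

$$
\langle\xi_t,\psi_t\rangle=\langle x_t,p_t\rangle,\qquad\langle X_n,\psi_n\rangle=-\langle z_{n+1},p_n\rangle\le-H_n .
$$

It follows that

$$
H_n-H_{n-1}=y_n-\langle\xi_n,\psi_n\rangle\ge\frac{1-\alpha}{2}\|\psi_n\|^2+\frac12\|\xi_n-\psi_n\|^2\ge0 .
$$

Suppose that $H_{n_0}>0$, and let $n>n_0$. Put $u=X_n/H_n$ and $\beta=\|u\|\|\xi_n-\psi_n\|$. Then $\langle u,\psi_n\rangle\le-1$. This gives $\|u\|\|\psi_n\|\ge1$ and $-2\langle u,\xi_n\rangle\ge2-2\beta$. By Lemma 3,

$$
\frac{\|X_{n-1}\|^2}{H_{n-1}}-\frac{\|X_n\|^2}{H_n}\ge\frac{1-\alpha}{2}+\frac{\beta^2}{2}+2-2\beta\ge\frac{1-\alpha}{2}.
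$$

This cannot hold for all $n>n_0$. So $H_n\le0$ for all $n$, which gives $(1-\alpha)Y_n\le R^2/2$.

*Part (c).* Put $a_0=0$. On the support of $x_t$, the vector $\Delta_t$ has at most $qk$ nonzero entries, each of magnitude at most $a_{t-1}/\sqrt k$. Hence

$$
\langle g_t,x_t\rangle=a_t^2-\langle\Delta_t,x_t\rangle\ge a_t^2-\sqrt q\,a_{t-1}a_t .
$$

Smoothness gives $\eta(f_{t+1}-f_t)\le-\langle g_t,x_t\rangle+\eta La_t^2/2$. Summing, we get $(1-\sqrt q-\eta L/2)E_n\le\eta f_1$. The coefficient is positive because $\eta L<2(1-\sqrt q)^2$. Thus $a_n\to0$.

For one device, $2\langle x_t,p_t\rangle-\|x_t\|^2=a_t^2$. So (7) and (8) give $2Y_n\le R^2+\alpha Y_n+(N/k)a_n^2$. Let $n\to\infty$.

*Part (d).* Put $\rho_*=1+\eta c/2\le33/32$ and $\varepsilon=\frac16\sqrt{k\eta c/N}$. We raise the decay rate from $1$ to $\rho_*$ in steps of $\varepsilon$. The dimension affects only the number of steps.

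*Claim.* Let $1\le\rho\le\rho'\le\min(\rho+\varepsilon,\rho_*)$. Let $w_1=1$ and $\rho\le w_{t+1}/w_t\le\rho'$ for all $t$. If $Y_w=\sum_tw_ty_t$ is finite, then $Y_w\le R^2$.

To prove the claim, note that

$$
\rho_*^{-W/2}\ge1-W\eta c/4\ge1-(1-\sqrt q)/64 .
$$

Lemma 1 then gives $E_w:=\sum_tw_ta_t^2\le(64/63)^2\alpha Y_w\le Y_w/15$.

By (7), $V_{t+1}\le V_t-2y_t+2a_t^2$. Multiply by $w_t$ and sum by parts. By (8), the boundary term is at most $(N/k)w_na_n^2$, which tends to zero. Hence

$$
2Y_w\le R^2+2E_w+\sum_t(w_{t+1}-w_t)\big(\|z_{t+1}\|^2+2|\langle z_{t+1},\Delta_{t+1}\rangle|\big). \tag{13}
$$

Since $w_{t+1}-w_t\le\frac{\eta c}{2}w_{t+1}$, the terms $\|z_{t+1}\|^2$ contribute at most $Y_w/2$.

For the inner products, use $w_{t+1}-w_t\le(\rho-1)w_t+\varepsilon w_t$. By (3), (5) and Cauchy–Schwarz, the part with $\varepsilon$ contributes at most

$$
2\varepsilon\sqrt{\frac{N}{k\eta c}}\sqrt{E_wY_w}=\frac13\sqrt{E_wY_w}\le0.09\,Y_w .
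$$

The other part vanishes if $\rho=1$, so let $\rho>1$. Finiteness of $Y_w$ implies $z_t\to0$. Thus $z_{t+1}=\sum_{l\ge1}x_{t+l}$ is the sum of the future updates, and (5) gives

$$
|\langle z_{t+1},\Delta_{t+1}\rangle|\le a_t\sum_{l\ge1}a_{t+l}.
$$

Since $w_t\le\rho^{-l/2}\sqrt{w_tw_{t+l}}$, this part contributes at most

$$
2(\rho-1)\sum_{l\ge1}\rho^{-l/2}E_w=2(\sqrt\rho+1)E_w\le4.04\,E_w .
$$

So (13) gives $2Y_w\le R^2+(0.5+0.09+6.04/15)Y_w\le R^2+Y_w$. This proves the claim.

Now suppose that $\sum_t\rho^{t-1}y_t<\infty$, which holds for $\rho=1$ by (a). Let $\rho'=\min(\rho+\varepsilon,\rho_*)$. Apply the claim to weights with ratio $\rho'$ up to round $n$ and ratio $\rho$ afterwards. Letting $n\to\infty$ gives $\sum_t(\rho')^{t-1}y_t\le R^2$. After finitely many such steps $\rho'=\rho_*$, and (d) follows.

## Appendix D: Proof of Theorem 3

We combine Lemma 1 with the virtual-iterate argument of [4], [5]. The point $\tilde\theta_t=\theta_t-\Delta_t$ satisfies $\tilde\theta_{t+1}=\tilde\theta_t-\eta\nabla\mathcal L(\theta_t)$. Write $G_t=\|\nabla\mathcal L(\theta_t)\|$. Smoothness and $\eta L\le1/2$ give

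$$
\mathcal L(\tilde\theta_{t+1})-\mathcal L(\tilde\theta_t)\le-\frac{3\eta}{4}G_t^2+\eta L\|\Delta_t\|G_t\le-\frac\eta2G_t^2+\eta L^2\|\Delta_t\|^2 .
$$

By (3), (5) and Lemma 1,

$$
\sum_{t\le T}\|\Delta_t\|^2\le\frac NkE_T\le\eta^2\Lambda^2\sum_{t\le T}(\zeta_0^2+Z^2G_t^2).
$$

Since $(\eta LZ\Lambda)^2\le1/4$, summing gives $\frac\eta4\sum_{t\le T}G_t^2\le F+T\eta^3L^2\Lambda^2\zeta_0^2$, as claimed.

## Appendix E: Proof of Theorem 4

Split the first $Jk$ coordinates into $J$ consecutive blocks of size $k$. Suppose that their inputs have a common constant magnitude $\beta$ and keep their sign between transmissions. Then, as long as no other coordinate is selected, the blocks are sent in cyclic order. The entries sent in round $t$ have magnitude $\beta\min(t,J)$.

*Part (a).* Let $\delta=J\eta/2$. Let $h(u)=u^2/(2\delta)$ for $|u|\le\delta$, and $h(u)=|u|-\delta/2$ otherwise. The loss $\sum_{i\le Jk}h(\theta_i)$ is convex, with smoothness constant $1/\delta\le L$.

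Start block $j$ at $\delta+j\eta$. It is sent in round $j$ and lands at $\delta$. Afterwards it is sent every $J$ rounds with magnitude $2\delta$, so it alternates between $\delta$ and $-\delta$. All $Jk$ partial derivatives have magnitude one throughout, so the cyclic order persists.

*Part (b).* Take $\mathcal L=\frac\mu2\sum_{i\le k}\theta_i^2$ with $\mu=JL/(8T)$ and $\theta^*=0$. Let $\theta_1\neq0$ be supported on the first block. The run is plain gradient descent with $\eta\mu\le1/(4T)$. Hence $f_t\ge\frac\mu2(1-\eta\mu)^{2T}R^2\ge\mu R^2/4$ for $t\le T$.

*Part (c).* We hide a large rotating gradient in coordinates that are never sent. Let $D=\lfloor(N-Jk)/2\rfloor$, so that $D\ge Jk$ and $D\ge N/4$. Put

$$
\chi=\sqrt{JD/k},\qquad\kappa^2=\eta L\chi/32,\qquad\ell=4\kappa/L .
$$

Let $u_0$ be the sum of the first $Jk$ coordinates divided by $\sqrt{Jk}$. Let $u_1,u_2$ be the sums over two further disjoint groups of $D$ coordinates, each divided by $\sqrt D$. These three linear forms are orthonormal. Start from $\theta_1=0$, with

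$$
\mathcal L=u_0+\frac L4\min(u_0+\eta T,0)^2+\kappa\ell\Big(\sin\frac{u_1}{\ell}\cos\frac{u_0}{\ell}+\sin\frac{u_2}{\ell}\sin\frac{u_0}{\ell}\Big).
$$

The Hessians of $\sin a\cos b$ and $\sin a\sin b$ have norm at most one. So the smoothness constant is at most $L/2+2\kappa/\ell=L$. Also,

$$
F\le\eta T+1/L+2\kappa\ell=\eta T+(1+8\kappa^2)/L .
$$

We show by induction that neither group is selected in any round $t\le T$. If this holds before round $t$, then $u_1=u_2=0$ so far. The first $Jk$ coordinates receive the input $\eta/\sqrt{Jk}$, and $u_0$ falls by $\eta\min(j,J)/J$ in round $j$. In particular $u_0\ge-\eta T$. The leading block in round $t$ has magnitude $\vartheta_t=\eta\min(t,J)/\sqrt{Jk}$.

In the two groups, each accumulated entry has magnitude at most

$$
\frac{\eta\kappa}{\sqrt D}\,\Big|\sum_{j\le t}e^{\mathrm iu_0(\theta_j)/\ell}\Big|. \tag{14}
$$

From $\eta LJ\le2$ and $D\ge Jk$ we get $\kappa/\sqrt D\le1/(2\sqrt{Jk})$. So for $t\le J$, (14) is at most $\vartheta_t/2$.

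For $t>J$, the terms with $j<J$ contribute less than $\vartheta_J/2$. The remaining terms form a geometric series with phase step $\omega=\eta/\ell$, where $\omega^2=2\eta L/\chi\le4$. Its modulus is at most $1/\sin(\omega/2)\le\pi/\omega$. These terms therefore contribute at most

$$
\frac{\pi\kappa\ell}{\sqrt D}=\frac\pi8\,\eta\sqrt{J/k}<\frac{\vartheta_J}{2}.
$$

Thus (14) is below $\vartheta_t$, which completes the induction.

It follows that $\|\nabla\mathcal L(\theta_t)\|^2=1+\kappa^2$ for all $t\le T$. Since $T\ge\chi$,

$$
LF\le32\kappa^2T/\chi+1+8\kappa^2\le40(1+\kappa^2)T/\chi .
$$

Finally, $\chi\ge\frac12\sqrt{JN/k}$, which gives the bound.

## Appendix F: Proof of Theorem 5

*Part (a).* Give device 1 weight $1/2$ and the loss of Appendix E(a), now with $\delta=J\eta/4$. Start block $j$ at $\delta+j\eta/2$. This device cycles through its $J$ blocks forever, as before.

Let $\nu-1$ further devices share the remaining weight. Give each a private block $B$ of $k$ coordinates, initialized to ones, and the loss $\frac\mu2\sum_{i\in B}\theta_i^2$ with $\mu=\min(L,1/\eta)$. Each of them sends its whole block in every round. All local losses are minimized at $0$, and the aggregate has the stated support.

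*Part (b).* We adapt the example in [6] that shows divergence without error accumulation. The growth is made just fast enough that the accumulated errors are never selected.

First let $k=1$, $N=M$ and $\pi_m=1/M$. For $A>1$, put $B=A^2/(M+A)$. Let $v_m$ have entry $-A$ at position $m$ and $B$ elsewhere, and define

$$
\mathcal L_m(\theta)=\frac{\langle v_m,\theta\rangle^2}{2\eta\langle v_m,\mathbf 1\rangle}.
$$

As $M\to\infty$, we have $\langle v_m,\mathbf 1\rangle\to A^2-A>0$ and $\|v_m\|^2\to A^2$. So for large $M$ the loss is convex, and its smoothness constant tends to $A/(\eta(A-1))$. Since $\eta L>1$, this limit is below $L$ for large $A$. Fix such an $A$ and then a large $M$.

The matrix with rows $v_m$ has eigenvalues $\langle v_m,\mathbf 1\rangle$ and $-(A+B)$. Both are nonzero, so $\mathcal L$ is strongly convex. All local losses are minimized at $0$.

Let $\theta_1=\mathbf 1$ and $\rho=1+A/M$. Suppose that each device $m$ has sent only coordinate $m$ before round $t$. Then $\theta_j=\rho^{j-1}\mathbf 1$ and $g_{m,j}=\rho^{j-1}v_m$ for $j\le t$. In round $t$, coordinate $m$ at device $m$ has magnitude $A\rho^{t-1}$. Every other coordinate holds

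$$
B\sum_{j\le t}\rho^{j-1}<\frac{B\rho^t}{\rho-1}=A\rho^{t-1}.
$$

So coordinate $m$ is selected again. The run is frozen, and $\theta_t=\rho^{t-1}\mathbf 1$ diverges exponentially. For general $k$, give each device the sum of $k$ copies of its loss on disjoint sets of coordinates.
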